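# Multiobjective Scaling-invariant Functions versus Positively Homogeneous Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector-valued function is scaling-invariant if Pareto dominance between two points is unaffected when both are multiplied by a common positive factor. With a single continuous objective, such a function is known to rank points exactly as some positively homogeneous function does. We prove that the analogous statement holds for two objectives and fails for three. We then characterize the continuous scaling-invariant functions whose dominance relation is described by a family of positively homogeneous functions, and we study the size of this family. For $m$ real-analytic objectives with a common minimizer, $m$ functions suffice. For convex objectives a family always exists, but its size is not bounded in terms of $m$: six smooth strictly convex objectives can require arbitrarily many positively homogeneous functions, and six quasi-convex objectives can require infinitely many.

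**Keywords:** scaling-invariant function · positively homogeneous function · Pareto dominance · order dimension

## 1 Introduction

A function $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$, whose components we call objectives, ranks points by weak Pareto dominance: $x\preceq y$ if $f_i(x)\le f_i(y)$ for all $i$. We call $F$ scaling-invariant (SI) if for all $x,y\in\mathbb R^n$ and $\rho>0$,
$$x\preceq y\iff \rho x\preceq\rho y. \tag{1}$$
An algorithm that accesses $F$ only through dominance tests then faces the same problem at every scale. For $m=1$, this property underlies proofs of linear convergence of comparison-based algorithms [1]. For $m\ge2$, the individual objectives need not be SI, as $F(x)=(\|x\|,\min\{\|x\|,1\})$ shows.

A function $p:\mathbb R^n\to\mathbb R$ is positively homogeneous (PH) of degree $\alpha>0$, or PH$_\alpha$, if $p(\rho x)=\rho^\alpha p(x)$ for all $x$ and all $\rho>0$. We say that a family $\mathcal P$ of real functions *represents* $F$ if
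$$x\preceq y\iff p(x)\le p(y)\ \text{ for all }p\in\mathcal P.$$
A function represented by PH functions is SI. Toure, Gissler, Auger and Hansen [13, Theorem 3.1] prove the converse for one objective: a continuous scalar SI function is a strictly increasing transformation of a continuous PH function. Related results for complete homothetic preferences are in [2, 6]. For incomplete preferences, the existence of a single homogeneous order-preserving function is characterized in [3], and invariant complete extensions are studied in [5].

We ask whether the converse holds for several objectives, and how many PH functions it takes. This is an invariant version of the order dimension problem [7]. In the discrete setting, finite dimension is known not to guarantee any invariant representation: see [9] for a translation-invariant order on $\mathbb Z^2$. We know of no earlier result showing that, when an invariant representation exists, its size cannot be bounded in terms of the number of objectives.

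We prove that two continuous objectives can always be replaced by two PH functions, whereas three smooth objectives may admit no representation by PH functions at all (Theorems 3.1 and 3.2). We give a necessary and sufficient condition for a representation to exist, which convex objectives always satisfy (Theorem 3.3). We show that $m$ analytic objectives with a common minimizer need only $m$ PH functions (Theorem 3.4). Our main result is that no such bound holds for six smooth convex objectives, even in the plane (Theorem 4.1).

### Notation

We write $\mathbb R_+=[0,\infty)$, $\|\cdot\|$ for the Euclidean norm and $\mathbf 1=(1,\dots,1)$. Inequalities between vectors are componentwise. The restriction of $f_i$ to a half-line is $f_{i,x}:t\in\mathbb R_+\mapsto f_i(tx)$. A function is quasi-convex if its sublevel sets are convex. A function $p$ is *isotone* if $x\preceq y$ implies $p(x)\le p(y)$.

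## 2 Preliminaries

Subtracting a constant, we assume throughout that $F(0)=0$. If $p$ is PH$_\alpha$, then $\operatorname{sgn}(p)|p|^{1/\alpha}$ is PH$_1$ and ranks points in the same way, so degrees play no role. When some family of continuous PH functions represents $F$, we denote by $h(F)$ the least cardinality of such a family. A finite family $P=(p_1,\dots,p_k)$ represents $F$ exactly when $F=\Phi\circ P$ for an order isomorphism $\Phi$ between the images of $P$ and $F$.

We first associate a PH function with an arbitrary continuous function by averaging over scales.

**Lemma 2.1.** *Let $f:\mathbb R^n\to\mathbb R$ be continuous with $f(0)=0$. There is a continuous PH$_1$ function $\hat f$ with the following property. If $f(\rho x)\le f(\rho y)$ for all $\rho>0$, then $\hat f(x)\le\hat f(y)$. If in addition $f(x)<f(y)$, then $\hat f(x)<\hat f(y)$.*

*Proof.* The map $\omega(r)=r+\max_{\|x\|\le r}|f(x)|$ is a homeomorphism of $\mathbb R_+$. The function $\psi(s)=\operatorname{sgn}(s)\arctan\big(\omega^{-1}(|s|)^2\big)$ is continuous and strictly increasing, and $|\psi(f(x))|\le\arctan(\|x\|^2)$. By dominated convergence,
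$$\hat f(x)=\int_0^\infty\psi(f(\rho x))\,\frac{d\rho}{\rho^2}$$
is finite and continuous. A change of variable shows that it is PH$_1$. Both inequalities follow by comparing the continuous integrands. ∎

We obtain a representation whenever each failure of dominance is detected by an objective that does not reverse its verdict at another scale.

**Proposition 2.1.** *Let $F$ be continuous and SI. Assume that whenever $x\not\preceq y$, there is an $i$ such that $f_i(x)>f_i(y)$ and $f_i(\rho x)\ge f_i(\rho y)$ for all $\rho>0$. Then $(\hat f_1,\dots,\hat f_m)$ represents $F$.*

*Proof.* By (1) and Lemma 2.1, each $\hat f_i$ is isotone. If $x\not\preceq y$, the assumption and Lemma 2.1 give $\hat f_i(x)>\hat f_i(y)$ for some $i$. ∎

## 3 Representation of Scaling-invariant Functions by Positively Homogeneous Functions

Section 3.1 determines the number of objectives up to which continuity guarantees a representation. Section 3.2 characterizes representability for any number of objectives, and Section 3.3 treats analytic objectives.

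### 3.1 Two and Three Objectives

**Theorem 3.1.** *Let $F:\mathbb R^n\to\mathbb R^2$ be continuous and SI. Then $F$ is represented by two continuous PH$_1$ functions $p_1,p_2$. Moreover, $f_i=\varphi_i\circ p_i$ with $\varphi_i$ continuous and nondecreasing.*

*Proof.* Fix $x,y$ and let $\Delta_i(\rho)=f_i(\rho x)-f_i(\rho y)$. We claim that $\Delta_i$ does not take both a positive and a negative value on $(0,\infty)$. If $x$ and $y$ are comparable, this follows from (1). Otherwise $\rho x$ and $\rho y$ are incomparable for all $\rho$, that is, $\Delta_1\Delta_2<0$ everywhere, and the claim follows by continuity.

Hence Proposition 2.1 applies, and we take $p_i=\hat f_i$. The claim also shows that $f_i(x)>f_i(y)$ implies $p_i(x)>p_i(y)$. Therefore $f_i=\varphi_i\circ p_i$ with $\varphi_i$ nondecreasing. As $\varphi_i$ maps an interval onto an interval, it is continuous. ∎

With three objectives, the objective that detects a failure of dominance can change with the scale. The next construction is a smooth counterpart of Rabinovitch's theorem that finite semiorders have dimension at most three [11].

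**Theorem 3.2.** *For every $n\ge1$, there is a $C^\infty$ function $F:\mathbb R^n\to\mathbb R^3$ such that*
$$x\preceq y\iff \|x\|=\|y\|\ \text{ or }\ 2\|x\|\le\|y\|. \tag{2}$$
*This function is SI. It is not represented by any family of scalar SI functions, and in particular not by PH functions.*

*Proof.* Let $\sigma$ be an increasing $C^\infty$ bijection of $[0,1]$ whose derivatives of all positive orders vanish at $0$ and $1$. Let $(c_k)_{k\in\mathbb Z}$ be a strictly increasing sequence in $(0,1)$, and put $D_k(s)=(1-s)/(1+c_ks)$. For $t\in\mathbb R$, write $k=\lfloor t\rfloor$ and $s=\sigma(t-k)\in[0,1)$. For $i=1,2,3$, define
$$u_i(t)=\begin{cases}j+D_k(s)&\text{if }k=3j+i,\\ j+s&\text{if }k=3j+i\pm1,\end{cases}\qquad j\in\mathbb Z.$$
The three unit intervals with the same $j$ form a block, on which $u_i$ goes from $j$ up to $j+1$, down to $j$, and up to $j+1$ again. Thus $u_i$ is $C^\infty$, each of its derivatives is bounded, and $u_i(t)=t/3+O(1)$.

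Let $t<t'$, and define $k',s'$ accordingly. We make three observations, in which congruences are modulo $3$.

First, $u_i(t)<u_i(t')$ for $i\equiv k+2$, because $t$ then lies in the last interval of a block.

Second, if $t'\ge t+2$, then $u_i(t)\le u_i(t')$ for all $i$. This is clear if $t$ and $t'$ lie in different blocks. Otherwise they lie in the first and last intervals of one block, and $s\le s'$.

Third, if $t'<t+2$, then $u_i(t)>u_i(t')$ for some $i$. If $k'=k$, take $i\equiv k$. If $k'=k+2$, then $s'<s$, and we take $i\equiv k+1$. If $k'=k+1$ and both of these choices fail, then $D_k(s)\le s'$ and $s\le D_{k+1}(s')$, that is,
$$s+s'+c_{k+1}ss'\le1\le s+s'+c_kss'.$$
This forces $ss'=0$ and $s+s'=1$, which is impossible since $s,s'<1$.

Hence, for arbitrary $t,t'$, we have $u(t)\le u(t')$ if and only if $t'=t$ or $t'\ge t+2$. Define
$$f_i(x)=\exp\big(-\exp(-u_i(2\log_2\|x\|))\big),\qquad f_i(0)=0.$$
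Then (2) holds. The function $f_i$ and all its derivatives tend to zero at the origin, so $F$ is $C^\infty$.

Suppose that a family of scalar SI functions represents $F$, and let $x\ne0$. As $x\not\preceq\sqrt2x$, some member $p$ satisfies $p(x)>p(\sqrt2x)$. By scaling-invariance, $p(\sqrt2x)>p(2x)$. This contradicts $x\preceq2x$. ∎

### 3.2 Necessary and Sufficient Condition for a Representation

The only obstruction to a representation by PH functions is visible on pairs of half-lines.

**Theorem 3.3.** *For a continuous SI function $F$, the following are equivalent.*

1. *Some family of PH functions represents $F$.*
2. *For all $x,y\in\mathbb R^n$ and $s,t\in[0,1]$, if $x\preceq sy$ and $tx\preceq y$, then $x\preceq y$.*
3. *An at most countable family of continuous PH$_1$ functions represents $F$.*

*Proof.* Clearly 3 implies 1.

*1 ⇒ 2.* Let $p$ be a member of the family, normalized to degree one. Then $p(x)\le sp(y)$ and $tp(x)\le p(y)$. If $p(y)\ge0$, the first inequality gives $p(x)\le p(y)$. Otherwise it gives $p(x)\le0$, and then $p(x)\le tp(x)\le p(y)$.

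*2 ⇒ 3.* Given $x\not\preceq y$, we construct an isotone continuous PH$_1$ function $p$ with $p(x)>p(y)$. By 2, either $x\not\preceq sy$ for all $s\in[0,1]$, or $tx\not\preceq y$ for all $t\in[0,1]$. The second case reduces to the first by exchanging $x$ and $y$ and changing the signs of $F$ and $p$. In the first case, put
$$g(z)=\min_{s\in[0,1]}\max_i\big(f_i(z)-f_i(sy)\big).$$
This function is continuous and isotone, is nonpositive on the segment $[0,y]$, and satisfies $g(x)>0$. Let $k$ be the truncation of $2g/g(x)-1$ to $[0,1]$. Then $k$ is continuous and isotone, vanishes on a neighborhood of $[0,y]$, and satisfies $k(x)=1$. Define
$$p(z)=\sup_{\rho>0}k(\rho z)/\rho .$$
For $z$ in a bounded set, the terms with small $\rho$ vanish, and those with $\rho\ge T$ are at most $1/T$. So $p$ is a locally uniform limit of continuous functions. It is PH$_1$, it is isotone by (1), and $p(x)\ge1>p(y)$.

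The open sets $\{(x,y):p(x)>p(y)\}$ obtained in this way cover $\{(x,y):x\not\preceq y\}$. A countable subcover gives the family. ∎

We deduce that oscillation along half-lines, as in Theorem 3.2, is needed for a counterexample.

**Corollary 3.1.** *Let $F$ be continuous and SI. If each $f_{i,x}$ is monotonic on some interval $[0,\epsilon]$ with $\epsilon>0$, then $h(F)$ is defined and at most countable. This applies when the objectives are convex or quasi-convex.*

*Proof.* We check condition 2. After scaling $x$ and $y$ by a small common factor, every $f_{i,x}$ and $f_{i,y}$ is monotonic on $[0,1]$. If $f_i(y)\ge0$, then $f_i(x)\le f_i(sy)\le f_i(y)$. Otherwise $f_i(x)\le f_i(sy)\le0$, and so $f_i(x)\le f_i(tx)\le f_i(y)$.

If $f_i$ is quasi-convex, let $t^*$ minimize $f_{i,x}$ on $[0,1]$. Then $f_{i,x}$ is monotonic on $[0,t^*]$ and on $[t^*,1]$, so the assumption holds. ∎

### 3.3 Analytic Objectives

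**Theorem 3.4.** *Let $F:\mathbb R^n\to\mathbb R^m$ be real-analytic and SI, and assume that $0$ minimizes every objective. Then $h(F)\le m$.*

*Proof.* Each $f_{i,x}$ is analytic, nonnegative and zero at $0$, hence nondecreasing near $0$. So $sx\preceq tx$ holds for small $0\le s\le t$, and by (1) for all $0\le s\le t$. Being nondecreasing and analytic, $f_{i,x}$ is either identically zero or strictly increasing.

Let $x\not\preceq y$. Then $\{\lambda\ge0:\lambda x\preceq y\}=[0,\lambda_0]$ with $\lambda_0<1$. For each $\rho>0$, there is an $i$ such that $f_{i,x}$ is strictly increasing and
$$f_i(\rho\lambda_0x)=f_i(\rho y).$$
Indeed, otherwise $\rho\lambda x\preceq\rho y$ for some $\lambda>\lambda_0$, contrary to (1). One index $i$ serves for infinitely many $\rho\in[1,2]$, and hence for all $\rho>0$ by analyticity. For this index, $f_i(\rho x)>f_i(\rho y)$ for all $\rho>0$. Proposition 2.1 concludes the proof. ∎

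## 4 Number of PH Functions Needed for Convex Objectives

We show in this section that Theorem 3.4 has no analogue for smooth convex objectives. A pair of points that narrowly fails to satisfy $x\preceq y$ must be detected by some member of a representing family, and we regard this member as the color of the pair. We arrange that any coloring with $N$ colors contains three pairs of one color that no single SI function can detect. Two non-homogeneous objectives nevertheless detect all these pairs, by taking turns at different scales.

### 4.1 A Coloring Lemma

A *pattern* of length $L$ assigns to each index $a\in\{1,\dots,L\}$ an index $r_a\le a$ and rational numbers $\alpha_a<q_a<\beta_a$ such that
$$q_b\notin J_a:=(\alpha_a,\beta_a)\qquad\text{whenever }r_a\le b<a. \tag{3}$$
We call $q_a$ the *value* of $a$. A *triangle* is a triple of indices $b<c<a$ with
$$r_a\le b,\qquad q_b=q_c=\alpha_a,\qquad q_a\in J_c.$$
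Applying an increasing rational affine map to all $\alpha_a,q_a,\beta_a$ gives a *copy* of the pattern, with the same triangles. Patterns can be concatenated, with the indices $r_a$ shifted accordingly.

The next lemma is a variant, for ordered triples, of the fact that contact graphs of boxes in $\mathbb R^3$ have unbounded chromatic number [10, 12]. Its recursive proof is in the style of these constructions and of Burling's [4].

**Lemma 4.1.** *For every $N\ge1$, there is a pattern with integer entries such that every coloring of its indices with $N$ colors has a monochromatic triangle.*

*Proof.* Call an $N$-coloring *good* if it has no monochromatic triangle. The *profile* of a set of indices is the vector in $\{0,1,2\}^N$ that counts each color in the set, with counts truncated at $2$. Its *weight* is the sum of these entries.

We construct patterns $W_k$ such that, in every good coloring, some set $\{a:q_a=q\}$ has weight at least $k$. Then $W_{2N+1}$ has no good coloring, and clearing denominators finishes the proof. For $W_1$, take a single index.

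Given $W_k$, we build a rooted tree of copies of $W_k$ with $G=3^N+1$ generations. Each copy $C$ comes with an open interval $I_C$ that contains its values, starting with $\mathbb R$ for the root. For each copy $C$ of generation less than $G$ and each value $q$ of $C$, choose an interval $I=(q,q+\delta)\subset I_C$ such that

- $I$ contains no value of $C$;
- $I\subset J_c$ for every index $c$ of $C$ with $q_c=q$.

Attach to $(C,q)$ a child copy with interval $I$. The values of this child and of its descendants lie in $I$, and we say that they are *issued from* $(C,q)$. The intervals chosen for distinct values of $C$ are disjoint.

Next we extend each copy $C$. For each value $q$ of $C$ and each value $q'$ issued from $(C,q)$, append one index $a$ with $\alpha_a=q$, $q_a=q'$, and $r_a$ equal to the first index of $C$. List the appended indices by decreasing value. Choose $\beta_a>q'$ so close to $q'$ that $J_a\subset I$ and $J_a$ contains no larger appended value. Then (3) holds. Let $W_{k+1}$ be the concatenation of all extended copies.

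A good coloring of $W_{k+1}$ is good on each copy of $W_k$. Starting from the root $C_1$, choose a value $q^j$ whose indices in the unextended copy $C_j$ have weight at least $k$, and let $C_{j+1}$ be the child attached to $(C_j,q^j)$. Two of the $G$ resulting profiles coincide, say those of generations $i<j$.

Let $a$ be the index appended to $C_i$ with $\alpha_a=q^i$ and $q_a=q^j$. It forms a triangle with any two indices of $C_i$ of value $q^i$. Hence its color is counted at most once in the common profile. Adding $a$ to the indices of $C_j$ of value $q^j$ gives weight at least $k+1$. ∎

### 4.2 Six Objectives with a Scaling-invariant Dominance Relation

We describe $F$ on each half-line in logarithmic coordinates. A *curve* is a continuous map $\gamma:\mathbb R\to\mathbb R^6$ with strictly increasing components such that $\gamma(t)-t\mathbf 1$ is bounded. The distance between two curves is $\sup_{i,t}|\gamma_i(t)-\tilde\gamma_i(t)|$. A set of curves is *stationary* if, for any two members $\gamma,\tilde\gamma$ and any $\tau\in\mathbb R$, the truth of $\gamma(t)\le\tilde\gamma(t+\tau)$ does not depend on $t$.

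Let $n\ge2$ and $\kappa>0$, and let $(\gamma^\theta)_{\theta\in[-1,1]}$ be a continuous path in a stationary set. We define
$$u(x)=\gamma^{x_1/\|x\|}(\kappa\log\|x\|),\qquad f_i(x)=e^{u_i(x)}\ \ (x\ne0),\qquad f_i(0)=0. \tag{4}$$
Each $f_i$ lies between two positive multiples of $\|x\|^\kappa$. It is continuous, has compact sublevel sets and has $0$ as unique minimizer. Stationarity shows that $F$ is SI.

Fix $N$ and a pattern of length $L$ given by Lemma 4.1, and put $\varepsilon=1/(6L+3)$. Let $g$ be a nondecreasing $C^\infty$ function with $g=0$ on $[0,7]$ and $g(t+8)=g(t)+8$. The function $w(t)=(1-\varepsilon)(g(t)-t)$ has period $8$ and satisfies $|w|\le8$ and $1+w'\ge\varepsilon$. For $z=(\ell;v)$ and $z'=(\ell';v')$ in $\mathbb R^3\times[0,6L+3]$, define
$$\gamma_z(t)=\big(t,\ t+\ell_1,\ t+\ell_2,\ t+\ell_3,\ t+\varepsilon v+w(t),\ t+\varepsilon v+w(t+4)\big)$$
and
$$d_0(z,z')=\max\{0,\ \ell_1-\ell_1',\ \ell_2-\ell_2',\ \ell_3-\ell_3'\}.$$
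Although the last two components of $\gamma_z$ oscillate, their joint effect on dominance can be independent of $t$.

**Lemma 4.2.** *Assume that*
$$v-v'\le3\quad\text{or}\quad d_0(z,z')\ge8. \tag{5}$$
*Then $\gamma_z(t)\le\gamma_{z'}(t+\tau)$ if and only if*
$$\tau\ge d(z,z'):=\max\big\{d_0(z,z'),\ \min\{v-v',3\}\big\}.$$

*Proof.* The first four inequalities say that $\tau\ge d_0(z,z')$, which we now assume. The last two say that
$$\varepsilon(v-v')\le\varepsilon\tau+(1-\varepsilon)\Delta,\qquad \Delta=\min_{j\in\{0,4\}}\big(g(t+j+\tau)-g(t+j)\big)\ge0. \tag{6}$$
If $v-v'>3$, then $\tau\ge d_0(z,z')=d(z,z')\ge8$. So $\Delta\ge8$, and (6) holds because its left side is at most $1$.

Let $v-v'\le3$. If $\tau\ge v-v'$, then (6) holds. If $\tau<v-v'$, then $0\le\tau<3$. One of $t$ and $t+4$ lies in $[0,4]$ modulo $8$, so $\Delta=0$ and (6) fails. ∎

We encode the pattern by the points
$$\xi_a=(18r_a-1,\ 18\alpha_a+8,\ -18\beta_a+8;\ 6a+3),\qquad \eta_a=(18a,\ 18q_a,\ -18q_a;\ 6a).$$
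They satisfy
$$d_0(\xi_a,\eta_b)=\max\{0,\ 18(r_a-b)-1,\ 18(\alpha_a-q_b)+8,\ 18(q_b-\beta_a)+8\}.$$
Since the entries of the pattern are integers, we obtain for every index $a$
$$d(\xi_a,\eta_a)=3, \tag{7}$$
and for every triangle $b<c<a$
$$d(\xi_b,\eta_c)=0,\qquad d(\xi_c,\eta_a)=0,\qquad d(\xi_a,\eta_b)=8. \tag{8}$$

We now connect these points. Call the $\xi_a$, the $\eta_a$ and the origin of $\mathbb R^4$ *marked*. Choose $M$ such that the second and third coordinates of all marked points are at least $8-M$. The *trunk* is the segment $\{(3v,-M,-M;v):0\le v\le6L+3\}$. The *branch* of a marked point $(\ell;v)$ is the polygonal line
$$(3v,-M,-M;v)\ \to\ (3v,\ell_2,\ell_3;v)\ \to\ (\ell;v).$$
Let $Z_N$ be the union of the trunk and the branches, and let $\Lambda=\{(0,s,-s;0):s\in\mathbb R\}$.

**Lemma 4.3.** *All $z,z'\in Z_N\cup\Lambda$ satisfy (5). Hence $\{\gamma_z:z\in Z_N\cup\Lambda\}$ is stationary.*

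*Proof.* Let $v-v'>3$. Every point of $Z_N\cup\Lambda$ satisfies $\ell_1\le3v$. If equality holds for $z$, then $\ell_1-\ell'_1\ge3(v-v')>9$.

Otherwise $z$ lies on the last segment of the branch of some $\xi_a$. Then $v=6a+3$, $v'<6a$ and
$$\ell\ge(18r_a-1,\ 18\alpha_a+8,\ -18\beta_a+8).$$
If $z'$ is on the trunk, then $\ell_2-\ell_2'\ge8$. If $v'=0$, then $\ell_1-\ell_1'\ge17$. In the remaining case, $z'$ lies on the branch of $\xi_b$ or $\eta_b$ for some $b<a$, and
$$\ell'\le(18b+9,\ 18q_b,\ -18q_b).$$
By (3), we have $b<r_a$, or $q_b\le\alpha_a$, or $q_b\ge\beta_a$. These give $\ell_j-\ell_j'\ge8$ for $j=1,2,3$ respectively. ∎

A *rescaling* is a transformation $\gamma\mapsto\delta\gamma(\cdot/\delta)+\zeta$ with $\delta>0$ and $\zeta\in\mathbb R^6$. It maps stationary sets to stationary sets. The next proposition gives the lower bound.

**Proposition 4.1.** *Assume that the path in (4) contains the images of all $\gamma_z$, $z\in Z_N$, under one rescaling. Then no family of at most $N$ scalar SI functions represents $F$.*

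*Proof.* Choose unit vectors $x_a$ and $y_a$ whose curves are the images of $\gamma_{\xi_a}$ and $\gamma_{\eta_a}$. Put $\rho=\exp(8\delta/(3\kappa))$. Since $8/3<3$, Lemma 4.2 and (7) give $x_a\not\preceq\rho y_a$. For each triangle $b<c<a$, (8) gives
$$x_b\preceq y_c,\qquad x_c\preceq y_a,\qquad x_a\preceq\rho^3y_b.$$
Suppose that at most $N$ scalar SI functions represent $F$. Color each index $a$ with a member $p$ of the family such that $p(x_a)>p(\rho y_a)$. By Lemma 4.1, some triangle has a single color $p$. As $p$ is isotone and SI,
$$p(\rho^3y_b)\ge p(x_a)>p(\rho y_a)\ge p(\rho x_c)>p(\rho^2y_c)\ge p(\rho^2x_b)>p(\rho^3y_b),$$
a contradiction. ∎

### 4.3 Convex and Quasi-convex Objectives

We use the free parameter $\kappa$ to make the level sets nearly spherical. Let $T_i(\theta,c)$ be the solution $t$ of $\gamma_i^\theta(t)=c$. We call a path *regular* if $(\theta,t)\mapsto\gamma^\theta(t)$ is $C^\infty$, its components have positive $t$-derivatives, and $\gamma^\theta(t+8)=\gamma^\theta(t)+8\cdot\mathbf 1$. The second part of the next lemma uses the classical convexification by an exponential, see [8].

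**Lemma 4.4.** *Consider the function (4).*

1. *If each $T_i(\cdot,c)$ is $C^2$ on $[-1,1]$, with first and second derivatives bounded uniformly in $c$, then the objectives are quasi-convex for large $\kappa$.*
2. *A regular path satisfies this assumption. For such a path and large $\kappa$, there is a strictly increasing $\varphi$ with $\varphi(0)=0$ such that every $\varphi\circ f_i$ is $C^\infty$ and strictly convex on $\mathbb R^n$.*

*Proof. Part 1.* We have $\{f_i\le e^c\}=\{Q_c\le1\}$, where
$$Q_c(x)=\|x\|^2\exp\big(-2T_i(x_1/\|x\|,c)/\kappa\big),\qquad Q_c(0)=0.$$
The Hessian of $\exp(2T_i(0,c)/\kappa)\,Q_c$ is constant along half-lines. It equals $2\,\mathrm{Id}+O(1/\kappa)$ on the unit sphere, uniformly in $c$. For large $\kappa$, the function $Q_c$ is therefore convex on every line that avoids the origin, and by continuity on $\mathbb R^n$.

*Part 2.* For a regular path, $T_i(\theta,c)-c$ is smooth and $8$-periodic in $c$, so Part 1 applies. Let $x\ne0$ and $c=u_i(x)$. The functions $u_i-c$ and $Q_c-1$ vanish on the same hypersurface and have positive radial derivatives. Their Hessians at $x$ are thus positively proportional on the tangent space. So $\nabla^2u_i(x)$ is positive definite on $\nabla u_i(x)^\perp$.

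By compactness, there is $\mu>0$ such that $\nabla^2u_i+\mu\nabla u_i\nabla u_i^\top$ is positive definite for all $i$ on $\{1\le\|x\|\le e^{8/\kappa}\}$. The identity $u_i(e^{8/\kappa}x)=u_i(x)+8$ extends this to all $x\ne0$. Hence the continuous function $f_i^\mu=e^{\mu u_i}$ has a positive definite Hessian away from the origin. It is convex as in Part 1, and strictly convex because it is affine on no segment.

The same identity shows that each derivative of $f_i^\mu$ is bounded by a multiple of a power of $\|x\|$. Put
$$\varphi(s)=\int_0^{s^\mu}e^{-1/r}\,dr.$$
Then $\varphi\circ f_i$ is a strictly increasing convex function of $f_i^\mu$, so it is strictly convex. All its derivatives tend to zero at the origin, so it is $C^\infty$. ∎

We can now prove the main result. By Corollary 3.1, $h(F)$ is defined for the functions that appear in it.

**Theorem 4.1.** *Let $n\ge2$.*

1. *For every $N$, there is an SI function $F:\mathbb R^n\to\mathbb R^6$ with $C^\infty$ strictly convex objectives such that $h(F)>N$.*
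2. *There is a continuous SI function $F:\mathbb R^n\to\mathbb R^6$, whose objectives have compact convex sublevel sets, such that $h(F)$ is countably infinite.*

*In both cases $0$ is the unique minimizer of every objective. The lower bounds also hold for representations by arbitrary scalar SI functions.*

*Proof. Part 1.* The set $Z_N$ is a connected finite union of segments. It is therefore the image of a $C^\infty$ map $\theta\mapsto z(\theta)$ on $[-1,1]$, obtained by pausing at each vertex. The path $\gamma_{z(\theta)}$ is regular, and it lies in a stationary set by Lemma 4.3. Composing the objectives with $\varphi$ does not change dominance, so Lemma 4.4 and Proposition 4.1 give the result.

*Part 2.* We insert shrinking copies of these examples into the family of straight curves
$$\lambda_s(t)=(t,\ t,\ t+s,\ t-s,\ t,\ t).$$

Fix $N$ first, and let $R$ bound $|\ell_2|$ and $|\ell_3|$ on $Z_N$. Choose a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le\varepsilon/8$ that equals $1$ on $[-R-18,R+18]$ and vanishes outside some interval $(-S_N,S_N)$. Define
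$$\nu_s(t)=\big(t,\ t,\ t+s,\ t-s,\ t+\chi(s)w(t),\ t+\chi(s)w(t+4)\big).$$
Thus $\nu_s=\gamma_{(0,s,-s;0)}$ for $|s|\le R+18$, and $\nu_s=\lambda_s$ for $|s|\ge S_N$.

We claim that $\{\gamma_z:z\in Z_N\}\cup\{\nu_s:s\in\mathbb R\}$ is stationary. The first four inequalities in $\gamma(t)\le\tilde\gamma(t+\tau)$ never depend on $t$. For the pairs not covered by Lemma 4.3, they imply the last two:

- For $\nu_s$ and $\nu_{s'}$, they say that $\tau\ge|s-s'|$. The last two components have $t$-derivative at least $\varepsilon$ and are $\varepsilon$-Lipschitz in $s$.
- For $\gamma_z$ and $\nu_s$ with $|s|>R+18$, in either order, they force $\tau\ge18$. The last two components of both curves differ from the identity by at most $9$.

This proves the claim.

Choose a regular path from $\lambda_{S_N}$ to $\lambda_{-S_N}$, constant near its ends, that follows $\nu_s$ down to $s=0$, visits all $\gamma_z$ with $z\in Z_N$, and then continues along $\nu_s$. Apply the rescaling with a factor $\delta_N$ and with $\zeta=2^{-N}(0,0,1,-1,0,0)$. It maps $\lambda_s$ to $\lambda_{2^{-N}+\delta_Ns}$. Let $K_N$ be the set of curves on the rescaled path, and put
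$$E_N=(2^{-N}-\delta_NS_N,\ 2^{-N}+\delta_NS_N).$$
By the claim, $K_N\cup\{\lambda_s:s\notin E_N\}$ is stationary. We take $\delta_N$ so small that

- every curve of $K_N$ is within distance $2^{-N}/10$ of $\lambda_{2^{-N}}$;
- along the rescaled path, the first two $\theta$-derivatives of each $T_i$ are bounded by $2^{-N}$, uniformly in $c$.

This is possible because the distances and the derivative bounds are proportional to $\delta_N$. The first condition makes the closures of the $E_N$ disjoint.

Consider the union of all $K_N$, $N\ge1$, and of the curves $\lambda_s$ with $s\notin\bigcup_NE_N$. To see that it is stationary, it remains to compare a curve of $K_N$ with a curve of $K_{N'}$, where $N<N'$. In either order, the third and fourth inequalities force $\tau\ge(\frac12-\frac15)2^{-N}$. The last two hold as soon as $\tau\ge\frac15\,2^{-N}$, so they are again implied by the first four.

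For $N=1,2,\dots$, run through the path of $K_N$, and then smoothly through the straight curves that lead to $K_{N+1}$, pausing at both ends. Give each of these two pieces a parameter interval of length $1/(N(N+1))$. These intervals fill $[-1,1)$. Setting $\gamma^1=\lambda_0$ yields a continuous path on $[-1,1]$.

On the $N$th pair of pieces, the first two $\theta$-derivatives of $T_i$ are $O(N^42^{-N})$, uniformly in $c$. They are thus bounded and tend to zero as $\theta\to1$. By Lemma 4.4, the objectives (4) are quasi-convex for large $\kappa$. Proposition 4.1 applies for every $N$, so no finite family of scalar SI functions represents $F$. By Corollary 3.1, a countable family of continuous PH functions does. ∎

## 5 Summary and Conclusion

The correspondence between continuous scaling-invariant functions and positively homogeneous functions extends from one objective to two, and not to three. For more objectives, a representation by PH functions exists exactly when a condition on pairs of half-lines holds. Convexity guarantees this condition, but it gives no control on the size of the representation. Analyticity does give such control when the objectives share a minimizer.

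For an algorithm that uses only dominance tests, a continuous biobjective SI problem is therefore indistinguishable from a biobjective PH problem. With six objectives, a reduction to a bounded number of PH objectives is impossible even for smooth strictly convex problems in the plane.

We have not determined whether six can be lowered to three, four or five in Theorem 4.1. We also leave open whether convex objectives can require infinitely many PH functions, and whether Theorem 3.4 holds without a common minimizer.
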